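\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\RL}{\mathbb R}
\newcommand{\IND}{\mathbb I}
\newcommand{\state}{\mathsf X}
\newcommand{\VAR}{\mathrm{Var}}
\newcommand{\K}{\mathrm K}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\con}{\mathrm{const}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avn}[1]{[\![#1]\!]}
\newcommand{\weakly}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1 }}
\newcommand{\pf}[1]{\par\medskip\noindent{\sc #1 }}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Efficient Control Variates\\ for Estimation with General MCMC Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose the one-step conditional mean of a function $G$ is known for an MCMC
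sampler. For reversible chains satisfying a drift condition, Dellaportas and
Kontoyiannis attain the smallest variance available from the associated control
variates with constant coefficients. We remove reversibility and the drift
condition from this result, and then lower the variance itself. A single-run
estimator with state-dependent coefficients attains the local asymptotic minimax
bound for chains with the given conditional mean. It needs $2+\delta$ moments of
$G$, but no mixing rate and no smoothness. For the random-scan Gibbs sampler on
any $d$-dimensional Gaussian, with $G(x)=x$, its asymptotic variance is at most
$4d\,\VAR_\pi(F)$ for every square-integrable $F$, whatever the covariance matrix.
No such bound holds for constant coefficients.
\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates a mean $\pi(F)$ by averaging $F$ along a
chain $\{X_n\}$ with kernel $P$ and invariant measure $\pi$. Often the conditional
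mean $PG(x)=E[G(X_1)|X_0=x]$ of some $\RL^k$-valued function $G$ is known in closed
form. This paper asks how much that knowledge is worth.

\citet{henderson} proposed the control variates $U=G-PG$; see also \citet{HG}.
The main result of \citet[Theorem~2 and Corollary~1]{DK09}, developed further in
\citet{DK12}, concerns reversible chains that satisfy a Lyapunov condition. It
states that the best coefficient vector $\theta^*$ in $F-\ip{\theta}{U}$ has a
strongly consistent estimator, and that the resulting estimator of $\pi(F)$ is
asymptotically normal with variance
\[
\sigma_\con^2=\min_{\theta\in\RL^k}\int
\VAR_x\big(\hat F(X_1)-\ip{\theta}{G(X_1)}\big)\,\pi(dx),
\]
where $\hat F$ solves the Poisson equation for $F$. We show that, from the same
data, the minimum can be moved inside the integral:
\begin{equation}\label{eq:intro}
\sigma_\loc^2=\int\min_{\theta\in\RL^k}
\VAR_x\big(\hat F(X_1)-\ip{\theta}{G(X_1)}\big)\,\pi(dx).
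\end{equation}

Theorem~1 first recovers the conclusions of Dellaportas and Kontoyiannis, with a
different estimator, without reversibility or a drift condition. Theorem~2, the
main result, gives an estimator with variance $\sigma_\loc^2$ in the same
generality, at the price of $2+\delta$ moments for $G$. Theorem~3 shows that no
estimator, of any form, does better if all it knows about the kernel is $PG$.
Theorem~4 treats the case where reversibility is known as well. The ratio
$\sigma_\con^2/\sigma_\loc^2$ is unbounded already for Gaussian Gibbs samplers,
where Proposition~2 bounds $\sigma_\loc^2$ independently of the mixing time.

Several earlier works go beyond reversibility. \citet{KH} and \citet{meyn} tune
finitely many parameters by stochastic approximation. \citet{BZC} treat
deterministic sweeps under geometric drift conditions, with coefficients that may
depend on the position in the sweep. \citet{BIMNS} minimize a spectral variance
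estimate over a class of control variates, under quantitative ergodicity
assumptions. Recent extensions to Metropolis--Hastings samplers, such as
\citet{LTD}, keep the coefficients constant. \citet{SS} give a survey.

State-dependent coefficients are not a new idea. They are used for diffusions by
\citet{newton}, and the work closest to ours is that of \citet{BMS}, who multiply
orthonormal functions of the driving noise by functions of the current state.
Their coefficients are fitted on independent training paths, using the explicit
update map. For the unadjusted Langevin algorithm and smooth $F$, they obtain
variance bounds that are uniform in the step size. Here only $PG$ and one
trajectory are available, the learning takes place on that trajectory, and the
limiting variance is identified and shown to be optimal.

The lower bounds follow the semiparametric method for Markov chains of
\citet{GW95,GW99}. \citet{wef} applied it to parametric models for the conditional
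mean, \citet{MSW} to linear constraints on the stationary law, and \citet{KSW} to
models for the marginal. The projection underlying (\ref{eq:intro}) is standard in
that theory. Our contribution is to attain it without rates or smoothness, and to
show how small it can be.

Section~2 describes the setting and the estimators, and Section~3 contains
examples. The theorems are stated in Section~4, their scope is discussed in
Section~5, and they are proved in the appendix.

\section{Control Variates with Local Coefficients}

\subsection{The setting}

The state space $\state$ carries a countably generated $\sigma$-algebra. Let
$\nu(dx,dy)=\pi(dx)P(x,dy)$. For a function $f$ on $\state^2$ write
\[
f_t=f(X_t,X_{t+1}),\qquad \mu_n(f)=\frac1n\sum_{t=0}^{n-1}f_t,\qquad
E_xf=\int f(x,y)P(x,dy).
\]
The functions $F$ and $\bar F=F-\pi(F)$, and all coefficient functions, are
regarded as functions of the first argument. Norms $\|\cdot\|_p$ refer to the
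stationary chain. We call $f\in L_2(\nu)$ an {\em increment} if $E_xf=0$ for
$\pi$-a.e.\ $x$, so that the $f_t$ are stationary martingale differences. Set
\[
\xi(x,y)=G(y)-PG(x).
\]
Our standing conditions, referred to together as (B), are the following.
\begin{enumerate}
\item[(B1)] The chain is aperiodic and positive Harris recurrent, so that
$P^n(x,\cdot)\to\pi$ in total variation for every $x$.
\item[(B2)] $P|G|(x)<\infty$ for every $x$, and $\xi\in L_2(\nu)$.
\item[(B3)] $F\in L_2(\pi)$, and there is an increment $H$ with
$\epsilon_n:=\sqrt n\,\|\mu_n(\bar F-H)\|_2\to0$.
\end{enumerate}
Condition (B3) is the usual martingale approximation behind the central limit
theorem for $\mu_n(F)$. It determines $H$, and the asymptotic variance of
$\mu_n(F)$ is $\sigma_F^2=\nu(H^2)$. If $\hat F-P\hat F=\bar F$ has a solution in
$L_2(\pi)$, then (B3) holds with $H(x,y)=\hat F(y)-P\hat F(x)$, because $\bar F-H$
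telescopes. It also holds for every reversible chain with $\sigma_F^2<\infty$
\citep{KV}.

Write (A) for the assumptions of \citet{DK09}: the chain is $\psi$-irreducible and
aperiodic,
\begin{equation}\label{eq:V3}
PV\le V-W+b_0\IND_C
\end{equation}
for finite functions $V\ge0$, $W\ge1$, a constant $b_0$ and a small set $C$,
$\pi(V^2)<\infty$, and $|F|,|G|$ are bounded by multiples of $W$. By their
Theorem~1, (A) implies (B1), and every $f$ bounded by a multiple of $W$ has a
Poisson solution $\hat f$ bounded by a multiple of $V+1$. Since $W\le V+b_0$, it
follows that (A) implies (B).

\subsection{Local coefficients}

The difference $\xi_t-U(X_t)=G(X_{t+1})-G(X_t)$ telescopes, so $\xi$ can be used in
place of $U$, and $\sigma_\con^2=\min_{\theta}\|H-\ip\theta\xi\|_2^2$. If
$\K=\nu(\xi\xi^\top)$ is nonsingular, the minimizer is $\theta^*=\K^{-1}\nu(H\xi)$.
Under (A), these are the matrix $\K(G)$ and the vector $\theta^*$ of \citet{DK09}.

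Unlike $U$, the function $\xi$ keeps its zero mean when multiplied by a function
of the current state. With $^+$ denoting the Moore--Penrose inverse, define
\[
\K(x)=E_x[\xi\xi^\top],\qquad \theta^\circ(x)=\K(x)^+E_x[H\xi],\qquad
R=H-\ip{\theta^\circ}{\xi},\qquad \sigma_\loc^2=\nu(R^2),
\]
taking $\theta^\circ=0$ on the null set where it is undefined. Under (A) this
agrees with (\ref{eq:intro}).

\head{Proposition 1.} The function $R$ is an increment, and $E_x[R\xi]=0$ for
$\pi$-a.e.\ $x$. For every $\theta:\state\to\RL^k$ with $\ip\theta\xi\in L_2(\nu)$,
\[
\|H-\ip\theta\xi\|_2^2=\sigma_\loc^2+\|\ip{\theta-\theta^\circ}{\xi}\|_2^2 .
\]
In particular $\sigma_\loc^2\le\sigma_\con^2$, with equality only if
$\K(x)(\theta^\circ(x)-\theta)=0$ a.e.\ for some constant $\theta$.

\pf{Proof.} For a.e.\ $x$, the function $\ip{\theta^\circ(x)}{\xi(x,\cdot)}$ is the
orthogonal projection of $H(x,\cdot)$ on the span of the components of
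$\xi(x,\cdot)$ in $L_2(P(x,\cdot))$. Apply Pythagoras' theorem and integrate over
$x$.\eop

\subsection{An estimate of $\theta^*$ for non-reversible chains}

Given $X_0,\ldots,X_n$, let $w=\lfloor\sqrt n\rfloor$. For real-valued $f$ set
\[
D_t(f)=\frac1{\sqrt{2w}}\sum_{s=t}^{t+w-1}(f_s-f_{s+w}),\qquad
v_n(f)=\frac{\mathrm{median}\{D_t(f)^2:0\le t\le n-2w\}}{\mathrm{median}(\chi^2_1)}.
\]
This is an overlapping version of a variance estimator of \citet{WZ}. With
$\xi^{(i)}$ the $i$th component of $\xi$, define
\[
\hat\theta_n=\mu_n(\xi\xi^\top)^{+}c_n,\qquad
c_{n,i}=\tfrac14\big[v_n(F+\xi^{(i)})-v_n(F-\xi^{(i)})\big].
\]

\subsection{Adaptive estimators with local coefficients}

Fix functions $\phi_1,\phi_2,\ldots:\state\to[-1,1]$ whose span is dense in $L_2$ of
every finite measure on $\state$. The indicators of a countable generating algebra
will do. Let
\[
m=\lfloor n^{1/3}\rfloor,\qquad b=\lfloor n/(m+1)\rfloor,\qquad r=\lceil\log n\rceil,
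\qquad \Psi(x,y)=\big(\phi_i(x)\xi(x,y)\big)_{i\le r}\in\RL^{rk}.
\]
Discard the first $b$ steps, and form the batches $I_j=\{jb,\ldots,(j+1)b-1\}$,
$1\le j\le m$. Put
\[
S_j(f)=\frac1{\sqrt b}\sum_{t\in I_j}f_t,\qquad
Y_j=S_j(F)-\frac1j\sum_{i=1}^jS_i(F),\qquad Z_j=S_j(\Psi).
\]
We regress $Y_j$ on $Z_j$ by projected online gradient descent \citep{zink}, with
self-normalized steps as in \citet{ACG}. Start from $a_1=0\in\RL^{rk}$ and let
\begin{equation}\label{eq:ogd}
g_j=2(\ip{a_j}{Z_j}-Y_j)Z_j,\qquad \Gamma_j^2=1+\sum_{i\le j}|g_i|^2,\qquad
a_{j+1}=\Pi_r\big(a_j-rg_j/\Gamma_j\big),
\end{equation}
where $\Pi_r$ is the projection on the Euclidean ball of radius $r$. Each $a_j$
defines a function $\theta_j:\state\to\RL^k$, with components in the span of
$\phi_1,\ldots,\phi_r$, through $\ip{a_j}{\Psi}=\ip{\theta_j}{\xi}$. The estimators
of $\pi(F)$ and $\sigma_\loc^2$ are
\[
\mu_{n,\loc}(F)=\frac1{mb}\sum_{j=1}^m\sum_{t\in I_j}
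\big[F(X_t)-\ip{\theta_j(X_t)}{\xi_t}\big],\qquad
\hat\sigma_n^2=\frac1m\sum_{j=1}^m(Y_j-\ip{a_j}{Z_j})^2 .
\]
They take one pass through the output and $O(nk\log n)$ arithmetic operations,
besides the evaluations of $F$, $G$, $PG$ and the $\phi_i$.

For reversible chains one may also symmetrize, as in \citet{GW99}. Write
$f^\sym(x,y)=\frac12[f(x,y)+f(y,x)]$. Run (\ref{eq:ogd}) with $Z_j=S_j(\Psi^\sym)$,
and let
\[
\mu_{n,\sym}(F)=\frac1{m\sqrt b}\sum_{j=1}^m\big[S_j(F)-\ip{a_j}{Z_j}\big].
\]

\section{Two MCMC Examples}

For independent samples $\theta^\circ$ is constant, and nothing is gained. The
following examples show that Markov chains behave quite differently.

\head{Example 1. Samplers with few moves.} Suppose each $P(x,\cdot)$ is supported
on finitely many states whose images under $G$ are affinely independent. Then
$H(x,\cdot)$ is an affine function of $G$ on that support, so $\sigma_\loc^2=0$
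whenever (B) holds. This covers single-site samplers on $\{0,1\}^d$ with $G(x)=x$,
and nearest-neighbor Metropolis samplers on the integers with $G(x)=(x,x^2)$.

\head{Example 2. The Gaussian random-scan Gibbs sampler.} Let $\pi$ be a
nondegenerate Gaussian law on $\RL^d$, let $P$ resample one uniformly chosen
co-ordinate from its full conditional, and take $G(x)=x$. The chain satisfies (B1)
and has a spectral gap in $L_2(\pi)$ \citep{amit}. Hence (B) holds for every
$F\in L_2(\pi)$, and $\xi$ has all moments. \citet{DK12} showed that
$\sigma_\con^2=0$ when $F$ is linear. Local coefficients give a bound for every $F$.

\head{Proposition 2.} For every covariance matrix and every $F\in L_2(\pi)$,
\[
\sigma_\loc^2\le4d\,\VAR_\pi(F).
\]

\pf{Proof.} By the spectral gap, $F\mapsto R$ is continuous in $L_2$, so we may
assume that $F$ is a polynomial. In affine co-ordinates $z$ for which $\pi$ is
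standard normal, the $i$th update resamples the component of $z$ along a unit
vector $u_i$, and the $u_i$ span $\RL^d$. Write $(f,g)=\pi(fg)$ and
\[
\partial_i=\ip{u_i}{\nabla},\qquad \partial_i^*=\ip{u_i}{z}-\partial_i,\qquad
N_i=\partial_i^*\partial_i,\qquad N=\sum_iN_i .
\]
The $N_i$ are self-adjoint on the finite-dimensional space of mean-zero polynomials
of degree at most $\deg F$. In the Hermite expansion with respect to the variable
$\ip{u_i}{z}$, the operator $N_i$ multiplies the term of degree $l$ by $l$, and the
$i$th update keeps only the term of degree zero. Hence
\[
L:=d(I-P)=\sum_i\min(N_i,1)=N-\sum_iT_i,\qquad T_i:=(N_i-1)_+ .
\]
Both $L$ and $N$ are invertible on this space. Let $f=L^{-1}\bar F$ and
$v=N^{-1}\bar F$. The relation
$\partial_i\partial_j^*=\partial_j^*\partial_i+\ip{u_i}{u_j}$ gives the classical
Bochner identity, and so
\begin{equation}\label{eq:bochner}
\|\bar F\|_2^2=\|Nv\|_2^2=\sum_{i,j}\|\partial_i\partial_jv\|_2^2
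+\pi\Big(\Big|\sum_iu_i\,\partial_iv\Big|^2\Big)
\ge\sum_i\|\partial_i^2v\|_2^2=\sum_i(v,N_iT_iv).
\end{equation}

We now transfer this bound from $v$ to $f$. The function $e=f-v$ satisfies
$Ne=\sum_iT_if$. By the Cauchy--Schwarz inequality,
\[
\sum_i(e,N_ie)=\sum_i(e,T_if)\le
\Big[\sum_i(e,N_ie)\Big]^{1/2}\Big[\sum_i(f,T_i^2N_i^+f)\Big]^{1/2}.
\]
Therefore $\sum_i(f-v,T_if)\le\sum_i(f,T_i^2N_i^+f)$. Since
$T_i-T_i^2N_i^+=T_iN_i^+$, rearranging and applying Cauchy--Schwarz again gives
\[
J:=\sum_i(f,T_iN_i^+f)\le\sum_i(v,T_if)\le J^{1/2}\Big[\sum_i(v,N_iT_iv)\Big]^{1/2}.
\]
So $J\le\VAR_\pi(F)$, by (\ref{eq:bochner}). Let $f^{[i]}=\IND_{\{N_i\ge2\}}f$. As
$T_iN_i^+\ge\frac12\IND_{\{N_i\ge2\}}$, we obtain
$\sum_i\|f^{[i]}\|_2^2\le2\VAR_\pi(F)$.

Finally, $\hat F=df$, and $d(f-f^{[i]})$ is affine in the original co-ordinate
$x_i$, with a slope that depends only on the other co-ordinates. Take this slope as
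the $i$th component of $\theta(x)$. When co-ordinate $i$ is updated,
\[
\hat F(X_1)-\hat F(X_0)-\ip{\theta(X_0)}{X_1-X_0}
=d\big[f^{[i]}(X_1)-f^{[i]}(X_0)\big].
\]
Given the other co-ordinates, the two terms on the right are independent and
centered. Centering the left side given $X_0$ produces $H-\ip\theta\xi$, and cannot
increase its second moment. By Proposition~1,
\begin{equation}\label{eq:gauss}
\sigma_\loc^2\le2d\sum_i\|f^{[i]}\|_2^2\le4d\,\VAR_\pi(F).
\end{equation}
\eop

Asymptotically, then, $4d$ single-site updates are worth at least one independent
sample in an ordinary average, however slowly the sampler mixes. The bound is sharp
up to the factor 4. Indeed, for $\pi=N(0,I)$ and $F=x_1^2$ we have
$\hat F=d(x_1^2-1)$, and the updates of the first co-ordinate alone contribute at
least $2d=d\,\VAR_\pi(F)$ to $\sigma_\loc^2$.

For a comparison with constant coefficients, take $d=2$, zero means, unit
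variances, correlation $\rho$, and $F=x_1^2$. Up to a constant,
$\hat F=2(x_1^2+\rho^2x_2^2)/(1-\rho^4)$, and the symmetry $x\mapsto-x$ forces
$\theta^*=0$. From $\sigma_F^2=2\pi(\bar F\hat F)-\VAR_\pi(F)$ and the first
inequality in (\ref{eq:gauss}),
\[
\sigma_\con^2=\sigma_F^2=\frac{8(1+\rho^4)}{1-\rho^4}-2,\qquad
\sigma_\loc^2\le\frac{8(1+\rho^4)}{(1+\rho^2)^2}.
\]
At $\rho=0.99$ these values are about $396$ and $4.0$, and their ratio diverges as
$\rho\to1$.

\section{Theory}

Throughout, $N(0,0)$ denotes the point mass at zero. The first theorem gives the
conclusions of \citet[Theorem~2 and Corollary~1]{DK09} under (B) alone.

\head{Theorem 1.} {\em Suppose {\rm (B)} holds and $\K$ is nonsingular. From every
initial state:
\begin{enumerate}
\item[\bf(i)] {\sc [Consistency]} $\hat\theta_n\to\theta^*$ a.s.
\item[\bf(ii)] {\sc [LLN and CLT]} The estimator
$\tilde\mu_n=\mu_n(F)-\ip{\hat\theta_n}{\mu_n(\xi)}$ converges to $\pi(F)$ a.s., and
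$\sqrt n[\tilde\mu_n-\pi(F)]\weakly N(0,\sigma_\con^2)$.
\end{enumerate}}

The main theorem replaces $\sigma_\con^2$ by $\sigma_\loc^2$. The estimator does not
depend on the exponent $p$.

\head{Theorem 2.} {\em Suppose {\rm (B)} holds and $\xi\in L_p(\nu)$ for some $p>2$.
\begin{enumerate}
\item[\bf(i)] {\sc [LLN]} From every initial state, $\mu_{n,\loc}(F)\to\pi(F)$ a.s.
\item[\bf(ii)] {\sc [CLT]} From every initial state,
$\hat\sigma_n^2\to\sigma_\loc^2$ in probability, and
\[
\sqrt n\,[\mu_{n,\loc}(F)-\pi(F)]=\sqrt n\,\mu_n(R)+o_P(1)\weakly N(0,\sigma_\loc^2).
\]
\item[\bf(iii)] {\sc [Bias and Variance]} If $X_0\sim\pi$, then $\mu_{n,\loc}(F)$ is
unbiased, $n\VAR(\mu_{n,\loc}(F))\to\sigma_\loc^2$, and the coefficients are
consistent in the sense that
\[
\frac1{mb}\sum_{j=1}^m\sum_{t\in I_j}
E\big[\ip{\theta_j(X_t)-\theta^\circ(X_t)}{\xi_t}^2\big]\to0 .
\]
\end{enumerate}}

Next we compare with arbitrary estimators. A {\em loss} is a continuous, even
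function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. For a bounded function $h$
with $E_xh=0$ for all $x$, and for large $n$, let
\[
P_{n,h}(x,dy)=\big(1+h(x,y)/\sqrt n\big)P(x,dy).
\]
Write $\pi_{n,h}$ and $E_{n,h}$ for the corresponding invariant measure and
expectation.

\head{Theorem 3.} {\em Suppose {\rm (A)} holds, and fix the initial state. There is a
linear space $\mathcal T$ of such functions $h$ with the following properties.
\begin{enumerate}
\item[\bf(i)] {\sc [Same Information]} For $h\in\mathcal T$ and large $n$, the kernel
$P_{n,h}$ satisfies {\rm (A)} with the same $V$ and $W$, and $P_{n,h}G=PG$
everywhere.
\item[\bf(ii)] {\sc [Lower Bound]} For all estimators
$\hat\mu_n=\hat\mu_n(X_0,\ldots,X_n)$ and every loss $\ell$,
\begin{equation}\label{eq:lam}
\sup_{\text{\rm finite }I\subset\mathcal T}\ \liminf_{n\to\infty}\ \max_{h\in I}\
E_{n,h}\,\ell\big(\sqrt n[\hat\mu_n-\pi_{n,h}(F)]\big)\ge\int\ell\,dN(0,\sigma_\loc^2).
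\end{equation}
\item[\bf(iii)] {\sc [Efficiency]} If $\xi\in L_p(\nu)$ for some $p>2$, then
$\mu_{n,\loc}(F)$ gives equality in {\rm (\ref{eq:lam})} for every bounded loss.
\end{enumerate}}

The kernels $P_{n,h}$ need not be reversible, even when $P$ is. For chains known to
be reversible, let $\sigma_\sym^2$ be the infimum, over bounded
$\theta:\state\to\RL^k$, of the asymptotic variance of
$\mu_n(F-\ip\theta\xi^\sym)$.

\head{Theorem 4.} {\em In addition to the assumptions of Theorem~2, suppose $P$ is
reversible and has norm $\lambda<1$ on the mean-zero functions in $L_2(\pi)$. Then
$\sigma_\sym^2\le\sigma_\loc^2$, and:
\begin{enumerate}
\item[\bf(i)] {\sc [LLN and CLT]} From every initial state,
$\mu_{n,\sym}(F)\to\pi(F)$ a.s., and
$\sqrt n[\mu_{n,\sym}(F)-\pi(F)]\weakly N(0,\sigma_\sym^2)$.
\item[\bf(ii)] {\sc [Efficiency]} Let $X_0\sim\pi$. There are reversible kernels
$P_{n,u}$, $u\in\RL$, for which {\rm (\ref{eq:lam})} holds with $\RL$ and
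$\sigma_\sym^2$ in place of $\mathcal T$ and $\sigma_\loc^2$, with equality for
$\mu_{n,\sym}(F)$ and bounded losses. For each $u$, the density of $P_{n,u}$ with
respect to $P$ tends to one uniformly, and $\pi(|P_{n,u}G-PG|)=o(n^{-1/2})$. If
$\state$ is finite and $\pi>0$, then $P_{n,u}G=PG$ for large $n$.
\end{enumerate}}

\section{Extensions}

The only hypothesis of Theorem~2 that does not follow from (A) is $p>2$. When just
two moments are available, one can still come arbitrarily close to $\sigma_\loc^2$.
The proof of Theorem~1 applies to any finite vector of linearly independent
increments in place of $\xi$, and hence to a basis of the span of the
$\phi_i\xi^{(l)}$ with $i$ at most a fixed $r$.

The lower bounds concern methods whose knowledge of the kernel is limited to $PG$.
They do not restrict methods that also use, say, the gradient of $\log\pi$. For
reversible chains on infinite spaces, Theorem~4 allows an error $o(n^{-1/2})$ in
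$PG$, and we have not proved the bound with the constraint imposed exactly.

All the results are asymptotic for a fixed chain. In Proposition~2, for instance,
the run length needed to approach the limiting variance may depend on the
covariance, on $F$ and on the $\phi_i$. Good finite-sample choices of the $\phi_i$
remain to be studied.

\appendix
\section*{Appendix: Proofs of Theorems 1--4}

We use the martingale central limit theorem and the following consequence of
Burkholder's inequality \citep{HH}: for martingale differences $d_i$ and $p\ge2$,
\begin{equation}\label{eq:burk}
\Big\|\sum_id_i\Big\|_p^2\le c_p\sum_i\|d_i\|_p^2 .
\end{equation}
Constants $c$ do not depend on $n$ or $j$, and may change from line to line.

\head{Lemma 1.} Assume (B1), and let $x\in\state$. (a) Tail events have the same
probability under $\Pr_x$ and $\Pr_\pi$. (b) Suppose that, for each fixed $t_0$ and
large $n$, the variable $\Xi_n$ is a function of $(X_t)_{t\ge t_0}$ plus a term that
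tends to zero on every path. If $\Xi_n$ converges in distribution under $\Pr_\pi$,
then it has the same limit under $\Pr_x$.

\pf{Proof.} The two laws of $(X_t)_{t\ge t_0}$ are at the same total variation
distance as $P^{t_0}(x,\cdot)$ and $\pi$. Let $t_0\to\infty$.\eop

In particular, $\mu_n(f)\to\nu(f)$ a.s.\ from every state, for each finite
$f\in L_1(\nu)$.

\pf{Proof of Theorem 1.} Let $f=F\pm\xi^{(i)}$ and $h=H\pm\xi^{(i)}$. Constants cancel
in $D_0$, so $\|D_0(f)-D_0(h)\|_2\le\sqrt2\,\epsilon_w\to0$. The martingale central
limit theorem gives $D_0(f)\weakly N(0,\nu(h^2))$ under $\Pr_\pi$, and Lemma~1(b)
extends this to every initial state. Thus, for a bounded continuous $\varphi$,
\[
\psi_w(x):=E_x\varphi(D_0(f))\to\psi_\infty:=\int\varphi\,dN(0,\nu(h^2))
\qquad\text{for every }x.
\]
Apply the ergodic theorem to $\sup_{w\ge w_0}|\psi_w-\psi_\infty|$, whose $\pi$-mean
tends to zero as $w_0\to\infty$. It follows that the average of $\psi_w(X_t)$ over
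$0\le t\le n-2w$ tends to $\psi_\infty$ a.s.

Along each residue class of $t$ modulo $2w$, the variables
$\varphi(D_t(f))-\psi_w(X_t)$ are bounded martingale differences, and there are about
$\sqrt n/2$ of them. By Azuma's inequality, their overall average exceeds $\delta$ in
modulus with probability at most $4w\exp(-c\delta^2\sqrt n)$, which is summable in
$n$. So the average of $\varphi(D_t(f))$ tends to $\psi_\infty$ a.s.

Taking a countable convergence-determining family of $\varphi$, we see that the
empirical law of the $D_t(f)$ converges weakly to $N(0,\nu(h^2))$ a.s. The law of
$\nu(h^2)\chi_1^2$ has a unique median, so $v_n(f)\to\nu(h^2)$ and $c_n\to\nu(H\xi)$
a.s. Since $\mu_n(\xi\xi^\top)\to\K$ a.s., this proves (i), and the LLN follows. By
(B3), the martingale central limit theorem and Lemma~1(b), the vector
$\sqrt n(\mu_n(\bar F),\mu_n(\xi))$ is asymptotically normal, with the covariance of
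$(H,\xi)$ under $\nu$. Slutsky's lemma completes (ii).\eop

For an array of random variables $(\Xi_j)_{j\le m}$, define the norm
$\avn{\Xi_j}=(m^{-1}\sum_jE\,\Xi_j^2)^{1/2}$. The next lemma is the standard regret
bound, combined with a moment estimate.

\head{Lemma 2.} Suppose $\|Y_j\|_2\le c$ and $\|\,|Z_j|\,\|_p\le c\sqrt r$, where
$p>2$. Then the iterates (\ref{eq:ogd}) satisfy, for every $|a|\le r$,
\[
\avn{Y_j-\ip{a_j}{Z_j}}^2\le\avn{Y_j-\ip{a}{Z_j}}^2+c\,r^3m^{1/p-1/2}.
\]

\pf{Proof.} Let $Q_j(a)=(Y_j-\ip a{Z_j})^2$. By convexity, and because $\Pi_r$ is a
contraction,
\[
Q_j(a_j)-Q_j(a)\le\ip{g_j}{a_j-a}\le
\frac{\Gamma_j}{2r}\big(|a_j-a|^2-|a_{j+1}-a|^2\big)+\frac{r|g_j|^2}{2\Gamma_j}.
\]
Here $\Gamma_j$ is nondecreasing, $|a_j-a|\le2r$, and
$|g_j|^2/\Gamma_j\le2(\Gamma_j-\Gamma_{j-1})$. So the sum over $j$ is at most
$3r\Gamma_m$. Define $q\in(1,2)$ by $1/q=1/2+1/p$. H\"older's inequality gives
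$\|\,|g_j|\,\|_q\le cr^2$, and hence
$E\Gamma_m\le1+(\sum_jE|g_j|^q)^{1/q}\le cr^2m^{1/q}$. Divide by $m$.\eop

\pf{Proof of Theorem 2.} Assume first that $X_0\sim\pi$. Since $Y_j$ is unchanged when
$F$ is replaced by $\bar F$, condition (B3) gives
$\|Y_j-S_j(H)\|_2\le2\epsilon_b+\|H\|_2/\sqrt j$. Therefore $\|Y_j\|_2\le c$ and
\begin{equation}\label{eq:Y}
\avn{Y_j-S_j(H)}\to0 .
\end{equation}
Applying (\ref{eq:burk}) to each of the $rk$ components of $Z_j$ gives
$\|\,|Z_j|\,\|_p\le c\sqrt r$. So Lemma~2 applies, and its last term tends to zero.

Let $\theta$ be a fixed function with components in the span of the $\phi_i$. For
large $n$ we have $\ip\theta\xi=\ip a\Psi$ with $|a|\le r$. By Lemma~2 and
(\ref{eq:Y}),
\[
\limsup_n\avn{S_j(H)-\ip{a_j}{Z_j}}\le\|H-\ip\theta\xi\|_2 .
\]
Such functions $\ip\theta\xi$ approximate $\ip{\theta^\circ}\xi$ in $L_2(\nu)$. To see
this, first replace $\theta^\circ$ by $\theta^\circ\IND_{\{|\theta^\circ|\le M\}}$,
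using dominated convergence, and then approximate in $L_2$ of the finite measure
$\mathrm{tr}\,\K(x)\,\pi(dx)$. Consequently,
\begin{equation}\label{eq:upper}
\limsup_n\avn{S_j(R)+\Delta_j}^2\le\sigma_\loc^2,\qquad\text{where}\quad
\Delta_j:=S_j(H-R)-\ip{a_j}{Z_j}.
\end{equation}

Now $\Delta_j=S_j(\ip{\theta^\circ-\theta_j}\xi)$, and the bounded function $\theta_j$
is determined by $X_0,\ldots,X_{jb}$. In $E[S_j(R)\Delta_j]$, products of terms at
different times vanish by the martingale property. Products at equal times vanish
because $E_x[R\xi]=0$. Thus
$\avn{S_j(R)+\Delta_j}^2=\sigma_\loc^2+\avn{\Delta_j}^2$, and (\ref{eq:upper}) forces
\[
\avn{\Delta_j}\to0 .
\]
This is the last assertion of (iii). Next write
\begin{equation}\label{eq:dec}
\sqrt{mb}\,[\mu_{n,\loc}(F)-\pi(F)]
=\frac1{\sqrt m}\sum_jS_j(R)+\frac1{\sqrt m}\sum_jS_j(\bar F-H)
+\frac1{\sqrt m}\sum_j\Delta_j .
\end{equation}
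All three terms have mean zero. The second has $L_2$ norm $\epsilon_{mb}$. The third
has $L_2$ norm $\avn{\Delta_j}$, as the $\Delta_j$ are martingale differences. Since
$mb/n\to1$, the expansion in (ii) holds with a remainder that tends to zero in $L_2$.
This proves (iii) and, by the martingale central limit theorem, the stationary CLT.

For the variance estimate, we have shown that
$\avn{Y_j-\ip{a_j}{Z_j}-S_j(R)}\to0$. So it suffices to prove that
$m^{-1}\sum_jS_j(f)^2\to\nu(f^2)$ in probability for every increment $f$. If $f$ is
bounded, the variables $S_j(f)^2-b^{-1}\sum_{t\in I_j}f_t^2$ are martingale
differences in $j$, bounded in $L_2$ by (\ref{eq:burk}), and the claim follows from the
ergodic theorem. The general case follows because bounded increments are dense among
increments and $\avn{S_j(f)}=\|f\|_2$.

For the LLN, the average of $F$ over the batches tends to $\pi(F)$ a.s. By
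(\ref{eq:burk}), the correction $(m\sqrt b)^{-1}\sum_j\ip{a_j}{Z_j}$ has $L_p$ norm at
most $cr^{3/2}n^{-1/2}$. As $p>2$, the $p$th powers of these norms are summable in $n$,
so the correction tends to zero a.s.

Finally, $\mu_{n,\loc}(F)$ and $\hat\sigma_n^2$ depend only on $(X_t)_{t\ge b}$, and
$b\to\infty$. Lemma~1 therefore extends (i) and (ii) to every initial state.\eop

The lower bounds use the H\'ajek--Le Cam theorem \citep[Theorem~3.11.5]{VW} in the
following form. Suppose that, for every $u\in\RL$, the log-likelihood ratio of
parameter $u$ to parameter $0$ is $u\Lambda_n-u^2J/2+o_P(1)$, where
$\Lambda_n\weakly N(0,J)$ under parameter $0$ and $J>0$. Suppose also that the
estimand at $u$ differs from that at $0$ by $u\gamma/\sqrt n+o(n^{-1/2})$. Then the
left side of (\ref{eq:lam}), taken over finite sets of $u$, is at least
$\int\ell\,dN(0,\gamma^2/J)$. Both lower bounds are trivial when the stated variance is
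zero.

\pf{Proof of Theorem 3.} We use two facts about $\psi$-irreducible aperiodic chains
\citep[Section~5.5 and Theorem~14.0.1]{MT}. First, finite unions of petite sets are
small. Second, for $f\ge1$, the chain is positive recurrent with $\pi(f)<\infty$ if and
only if $PV'\le V'-f+b'\IND_{C'}$ for some petite $C'$, some constant $b'$ and some
$V':\state\to[0,\infty]$ that is not identically infinite. In that case $V'$ is finite
$\pi$-a.e.

Choose such a $V'$ for $f=1+V^2$, and let $C_M=\{V+V'\le M\}$. These sets increase to a
set of full measure. By (\ref{eq:V3}), the mean hitting time of $C$ is bounded on $C_M$,
so $C_M$ is petite. Put $\zeta=(1,\xi)\in\RL^{k+1}$. Let $\mathcal T$ consist of the
bounded $h$ such that $E_x[h\zeta]=0$ for every $x$, and $h(x,\cdot)=0$ for all $x$
outside some $C_M$.

For $h\in\mathcal T$ and large $n$ we have $P_{n,h}G=PG$ and
$\frac12P\le P_{n,h}\le\frac32P$. So $P_{n,h}$ is $\psi$-irreducible and aperiodic, with
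the same small sets as $P$. It equals $P$ off $C_M$, and $PV$ and $PV'$ are bounded on
$C_M$. Hence both drift inequalities hold for $P_{n,h}$, after enlarging the constants
and adding $C_M$ to $C$ and $C'$. In particular $\pi_{n,h}(V^2)<\infty$, which proves
(i).

Let $f$ be bounded by a multiple of $W$. The function
$\kappa_f(x)=\int h(x,y)\hat f(y)P(x,dy)$ is bounded. Integrating the Poisson equation
against $\pi_{n,h}$ gives
\[
\pi_{n,h}(f)-\pi(f)=\pi_{n,h}(P_{n,h}\hat f-P\hat f)=n^{-1/2}\pi_{n,h}(\kappa_f).
\]
Use this first with $f=F$ and then with $f=\kappa_F$, to obtain
\begin{equation}\label{eq:der}
\sqrt n\,[\pi_{n,h}(F)-\pi(F)]\to\pi(\kappa_F)=\nu(hH)=\nu(hR).
\end{equation}
Also, since $h$ is a bounded increment, the log-likelihood ratio is
\begin{equation}\label{eq:lan}
\sum_{t<n}\log(1+h_t/\sqrt n)=\sqrt n\,\mu_n(h)-\tfrac12\nu(h^2)+o_P(1),
\qquad \sqrt n\,\mu_n(h)\weakly N(0,\nu(h^2)).
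\end{equation}
If $\nu(h^2)>0$, the H\'ajek--Le Cam theorem for the family $\{uh\}$ gives
(\ref{eq:lam}) with variance $\nu(hR)^2/\nu(h^2)$. By Fatou's lemma, (ii) follows once
we show that $R$ lies in the $L_2(\nu)$-closure of $\mathcal T$.

Let $\chi_M$ be the indicator of $\{|\zeta|\le M,\,|R|\le M\}$, and define
\[
\beta_M(x)=E_x[\chi_M\zeta\zeta^\top]^+E_x[\chi_M\zeta R],\qquad
h_M=\chi_M\big(R-\ip{\beta_M}\zeta\big)\IND_{\{x\in C_M,\ |\beta_M(x)|\le1\}} .
\]
Then $|h_M|\le2M$, and the normal equations give $E_x[h_M\zeta]=0$ for every $x$. So
$h_M\in\mathcal T$. For a.e.\ $x$, the matrices $E_x[\chi_M\zeta\zeta^\top]$ increase to
$E_x[\zeta\zeta^\top]$. They eventually have the rank of their limit, so their
pseudo-inverses converge. Since $E_x[\chi_M\zeta R]\to E_x[\zeta R]=0$, we get
$\beta_M(x)\to0$. Thus $h_M\to R$ a.e., and $|h_M|\le|R|+|\zeta|$ gives convergence in
$L_2(\nu)$.

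For (iii), combine Theorem~2(ii) with (\ref{eq:lan}). By Le Cam's third lemma,
$\sqrt n[\mu_{n,\loc}(F)-\pi(F)]\weakly N(\nu(hR),\sigma_\loc^2)$ under $P_{n,h}$. By
(\ref{eq:der}), centering at $\pi_{n,h}(F)$ gives the limit $N(0,\sigma_\loc^2)$ for
every $h\in\mathcal T$.\eop

\pf{Proof of Theorem 4.} Let $q$ be as in the proof of Lemma~2. By Riesz--Thorin
interpolation, the norm of $P^t-\pi$ decays geometrically on $L_p(\pi)$ and on
$L_q(\pi)$. For $f\in L_2(\nu)$ with mean zero, let $\hat f$ be the mean-zero solution of
$\hat f(x)-P\hat f(x)=E_xf$, and put
\[
Af(x,y)=f(x,y)+\hat f(y)-\hat f(x).
\]
The map $A$ is bounded in $L_2$ and in $L_p$. The function $Af$ is an increment, and
$\|Af\|_2^2$ is the asymptotic variance of $\mu_n(f)$. Moreover
$A\bar F=A\bar F^\sym=H$. Time reversal and the triangle inequality give
$\|Af^\sym\|_2\le\|Af\|_2$. Taking $f=\bar F-\ip\theta\xi$ shows that
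$\sigma_\sym^2\le\sigma_\loc^2$.

Let $R'$ be the residual of $H$ after projection on the closure of
$\{A\ip\theta\xi^\sym:\theta\text{ bounded}\}$. Then $\sigma_\sym^2=\nu(R'^2)$. The
closure is unchanged if the components of $\theta$ are restricted to the span of the
$\phi_i$.

To prove (i), take $X_0\sim\pi$ and let $Z_j'=S_j(A\Psi^\sym)$. By telescoping,
$\|\,|Z_j-Z_j'|\,\|_p\le c\sqrt{r/b}$. So Lemma~2 applies to $Z_j$, and
\[
\avn{\ip{a_j}{Z_j-Z_j'}}+\Big\|\frac1{\sqrt m}\sum_j\ip{a_j}{Z_j-Z_j'}\Big\|_p
\le cr^{3/2}\sqrt{m/b}\to0 .
\]
Hence (\ref{eq:upper}) holds with $R'$, $\sigma_\sym^2$ and
$\Delta_j=S_j(H-R')-\ip{a_j}{Z_j'}$. The decomposition (\ref{eq:dec}) holds for
$\mu_{n,\sym}(F)$ with the same substitutions, up to a term that tends to zero in $L_p$.

It remains to bound the cross term. The components of $\kappa(x)=E_x[R'A\Psi^\sym]$ are
uniformly bounded in $L_q(\pi)$, and they have mean zero by the definition of $R'$. As
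$\nu(R'(H-R'))=0$,
\[
\big|E[S_j(R')\Delta_j]\big|
=\Big|E\Big\langle a_j,\frac1b\sum_{t<b}P^t\kappa(X_{jb})\Big\rangle\Big|
\le\frac{cr^2}{b}\to0 .
\]
So $\avn{\Delta_j}\to0$, and
$\sqrt n[\mu_{n,\sym}(F)-\pi(F)]-\sqrt n\mu_n(R')\to0$ in $L_2$. The correction term again
has $L_p$ norm at most $cr^{3/2}n^{-1/2}$, which gives the LLN. Lemma~1 completes (i).

To prove (ii), let $\mathcal S$ be the space of symmetric mean-zero functions in
$L_2(\nu)$, and put $Bs(x,y)=s(x,y)-E_xs$. If $s\in\mathcal S$ and $g(x)=E_xs$, then
\[
\|g\|_2^2=\nu(s\,g^\sym)\le\sqrt{(1+\lambda)/2}\;\|s\|_2\|g\|_2 .
\]
So $\|Bs\|_2^2\ge\frac{1-\lambda}2\|s\|_2^2$, and $B\mathcal S$ is closed. For
$f,s\in\mathcal S$, direct calculation gives
\[
Af=B\big(f+\hat f(x)+\hat f(y)\big),\qquad \nu(Bs\cdot Af)=\nu(sf).
\]
By the first identity, $R'=Bs$ for some $s\in\mathcal S$. The second, applied with
$f=\ip\theta\xi^\sym$ and with $f=\bar F^\sym$, shows that $E_x[s\xi]=0$ a.e.\ and
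$\nu(s\bar F)=\sigma_\sym^2$.

Truncate $s$ at $\pm n^{1/4}$ and subtract the mean, to get $s^{(n)}\to s$ in
$L_2(\nu)$. For large $n$ let
\[
P_{n,u}(x,dy)=\frac{1+us^{(n)}(x,y)/\sqrt n}{1+uE_xs^{(n)}/\sqrt n}\,P(x,dy).
\]
This kernel is reversible with respect to
$\pi_{n,u}(dx)=(1+uE_xs^{(n)}/\sqrt n)\pi(dx)$, and
\[
\sqrt n[\pi_{n,u}(F)-\pi(F)]\to u\sigma_\sym^2,\qquad
\pi(|P_{n,u}G-PG|)\le\frac{2|u|}{\sqrt n}\|s^{(n)}-s\|_2\,\|\,|\xi|\,\|_2 .
\]
On a finite space with $\pi>0$ we have $s^{(n)}=s$ for large $n$, so $P_{n,u}G=PG$.

The density of $P_{n,u}$ with respect to $P$ is $1+uh^{(n)}/\sqrt n$, where $h^{(n)}$ is
an increment with $\sup|h^{(n)}|=O(n^{1/4})$ and $h^{(n)}\to R'$ in $L_2(\nu)$. The
log-likelihood ratio is therefore $u\sqrt n\mu_n(R')-u^2\sigma_\sym^2/2+o_P(1)$. The
H\'ajek--Le Cam theorem with $J=\gamma=\sigma_\sym^2$ gives the lower bound. Le Cam's
third lemma and the expansion obtained in (i) give equality for $\mu_{n,\sym}(F)$.\eop

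\end{document}
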